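# Wrinkled Control Barrier Functions for Cascades with Singular High-Order Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a safety constraint with a singular relative degree can be turned into a control barrier function (CBF). We consider cascades in which the constrained state depends nonlinearly on a fully actuated steering state, which evolves on any connected manifold other than the line. Inputs are unconstrained and the constraint set is compact. Under two generic nondegeneracy assumptions, we prove that a pointwise condition suffices. If at each boundary point some steering state moves the system strictly inward, then the constraint function is a limit of smooth, time-invariant, strict CBFs, uniformly on compact sets of steering states. This requires no continuous virtual controller and no condition on Euler characteristics. The known topological obstruction is removed by changing the topology of the safe set in an arbitrarily thin layer. The non-strict pointwise condition is necessary when the steering manifold is compact and all inputs act through it. We extend the result to a class of longer cascades and apply it to fleets of constant-speed aircraft in three dimensions.

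## I. Introduction

A control barrier function (CBF) [1] reduces safe control to one affine inequality on the input. The difficulty is to obtain such a function from a given constraint $\psi\ge0$ without discarding states that could have been kept safe. This is hardest when the input first appears in a higher derivative of $\psi$, with a coefficient that vanishes on a singular set.

High-order CBFs [2], [3] may fail at such singularities. Ong, Cohen, Molnar and Ames [4] introduced rectified CBFs (ReCBFs), which tolerate singularities at which the drift is already safe. Dangerous singularities, however, are often unavoidable. If a vehicle's heading ranges over a compact manifold, some heading is the worst one, and there steering has no first-order effect on $\dot\psi$.

Backstepping [5], [6], including its activated [7] and geometric [8] versions, starts instead from a smooth safe virtual controller. Singular perturbation arguments [9] recover nearly all of a reduced-order safe set, given a stable boundary layer in Euclidean space. For a heading on a sphere, a safe virtual controller may not exist, and no heading can be globally stabilized by continuous feedback. Moreover, Kvalheim and Koditschek [10] and de Sa and Ames [11] showed that a nonzero Euler characteristic can rule out every strict CBF for a given safe set. In stabilization, such obstructions are usually avoided by leaving the class of static feedback laws [12].

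The main contribution of this paper is to show that, for a large class of cascades, neither dangerous singularities nor this obstruction cost any fixed margin. Theorem 1 assumes a compact constraint set, unconstrained inputs, a fully actuated steering state on a connected manifold other than the line, and two generic conditions. It states that if each boundary point admits some steering state that moves the system strictly inward, then smooth time-invariant CBFs certify the constraint with arbitrarily small margin. The safe steering states need not admit a continuous selection. Mixed-input relative degrees are included, and Theorem 2 treats a class of longer cascades.

The proof has three steps. We *drill* small cavities that absorb the index of a vector field. We *wrinkle* the barrier so that its singular set breaks into pieces, each of which would be safe for a single steering state. We then *transport* each piece to that state. Trading zeros of vector fields for topology is classical [13], and the sawtooth perturbations are inspired by Gromov's convex integration [14] and the wrinkling of Eliashberg and Mishachev [15]. The argument below uses only the textbook results recalled in Section II-C, Sard's theorem and basic Morse theory.

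## II. Preliminaries and Problem Formulation

### A. Control Barrier Functions

Consider the cascade
$$
\begin{aligned}
\dot q&=f_1(q,v)+g_1(q,v)u_1,\\
\dot v&=f_2(q,v)+g_2(q,v)u_2,
\end{aligned}\tag{1}
$$
with constrained state $q\in Q$ and steering state $v\in N$. Here $Q$ and $N$ are manifolds without boundary of dimensions $k,m\ge1$, and $N$ is connected. All data are smooth ($C^\infty$), the inputs range over Euclidean spaces, and $g_2(q,v)$ maps onto $T_vN$. We allow $g_1=0$.

We write $f,g$ for the drift and input fields of the whole system, and $d_q,d_v$ for partial differentials. The available velocities of $q$ are
$$
\mathcal V(q,v)=f_1(q,v)+\operatorname{im}g_1(q,v),\qquad \mathcal V(q)=\bigcup_{v\in N}\mathcal V(q,v).
$$

**Definition 1.** A smooth function $h$ with compact safe set $\mathcal S=\{h\ge0\}$ is a *strict CBF* if $L_fh>0$ wherever $h=0$ and $L_gh=0$.

For a strict CBF, a partition of unity gives a globally defined smooth feedback with $\dot h>0$ on $\partial\mathcal S$. By compactness, $\dot h>-\lambda h$ near $\mathcal S$ for large $\lambda$. Thus $h$ is a CBF in the sense of [1], [4], and this feedback renders $\mathcal S$ forward invariant and locally asymptotically stable.

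The *singular set* of $h$ is
$$
Z(h)=\{h=0,\ d_vh=0\}.
$$
Since $L_gh=(d_qh\,g_1,\ d_vh\,g_2)$ and $g_2$ is onto, Definition 1 can be restated as follows.

**Lemma 1.** *A smooth $h$ with compact safe set is a strict CBF for (1) if and only if, at each $(q,v)\in Z(h)$, the covector $d_qh$ is positive on some vector of $\mathcal V(q,v)$.*

### B. Rectified Control Barrier Functions

Let $\psi:Q\to\mathbb R$ be smooth. Throughout, $\mathcal C=\{\psi\ge0\}$ is compact and nonempty, and $\Sigma=\{\psi=0\}$. For $g_1=0$, the ReCBF of [4] is
$$
h=\psi-\operatorname{ReLU}\big(-\gamma(L_f\psi+\alpha(\psi))\big),
$$
with suitable extended class-$\mathcal K$ functions $\alpha,\gamma$. It is certified in [4, Thm. 1] under the hypothesis that, near $\mathcal S$,
$$
L_gL_f\psi=0\implies L_f\psi+\alpha(\psi)\ge0.\tag{2}
$$

**Example 1.** A unit-speed aircraft must remain in a ball:
$$
\dot q=v,\qquad \dot v=u\times v,\qquad (q,v)\in\mathbb R^3\times S^2,\qquad \psi=1-|q|^2.
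$$
On the headings $v=q/|q|$ we have $L_gL_f\psi=0$ and $L_f\psi+\alpha(\psi)=-2|q|+\alpha(1-|q|^2)$. The latter changes sign at a radius less than one. Just beyond that radius, $h>0$ and (2) fails, for every $\alpha$ and $\gamma$.

There is also a topological difficulty. No closed-loop vector field has a zero, so every strict CBF has Euler characteristic $\chi(\mathcal S)=0$; see (T1) below and [10], [11]. But $\chi(\mathcal C\times S^2)=2$. Hence no $C^1$-small correction of $\psi$ is a strict CBF, although every interior state can be kept safe by flying a tight circle.

### C. Problem Formulation

Given $\delta>0$ and a compact $K\subset N$, we seek a strict CBF with
$$
h<\psi\ \text{ on }Q\times N,\qquad h>\psi-\delta\ \text{ on }Q\times K.\tag{3}
$$
Its safe set then satisfies $\{\psi\ge\delta\}\times K\subset\mathcal S\subset\{\psi>0\}\times N$. If $N$ is compact we may take $K=N$.

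Our main hypothesis is pointwise feasibility:

- **(F)** At each $q\in\Sigma$, the covector $d\psi$ is positive on some vector of $\mathcal V(q)$.

Call a vector field on $Q$ *attached to* $v\in N$ if it has the form $f_1(\cdot,v)+g_1(\cdot,v)\mu(\cdot)$ with $\mu$ smooth. We use two nondegeneracy assumptions:

- **(A1)** Some field $X_0$, attached to some $v_0$, has no zero on $\Sigma$. It may point in unsafe directions.
- **(A2)** If $q\in\Sigma$ and $0\in\operatorname{conv}\mathcal V(q)$, then $\mathcal V(q)$ spans $T_qQ$.

Under (F), $\Sigma$ is a compact hypersurface. By transversality, $2k$ generic vector fields are each nonzero along $\Sigma$ and together span $TQ$ there. Applying this at $2k$ fixed values of $v$ shows that (A1) and (A2) hold for an open dense set of drifts $f_1$.

We use the following classical results [16]–[18].

- **(T1)** A compact manifold with a nowhere-zero vector field that points inward on its boundary has $\chi=0$. For a compact smooth domain $D\subset\mathbb R^n$, the outward normal $\partial D\to S^{n-1}$ has degree $\chi(D)$.
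- **(T2)** For $n\ge2$, a map of degree zero from the boundary of a compact connected oriented $n$-manifold to $S^{n-1}$ extends over the manifold.
- **(T3)** On a connected manifold of dimension at least two, any finite list of distinct points can be sent to any other such list of the same length by a compactly supported diffeomorphism.
- **(T4)** For a Whitney-dense set of smooth functions, the map sending two distinct points to their pair of 1-jets is transverse to a given submanifold of the space of such pairs.

## III. Wrinkled Control Barrier Functions

### A. Drilling and Wrinkling

We first work with a single steering variable and seek a weaker property than that of Lemma 1.

**Definition 2.** Let $X_0,\dots,X_J$ be vector fields on a manifold $P$, and let $H(p,w)$ be a smooth function on the product of $P$ with another manifold. A *labeling* of $H$ is a partition of $Z(H)=\{H=0,\ d_wH=0\}$ into disjoint closed sets $Z_0,\dots,Z_J$, possibly empty, such that $d_pH\,X_j>0$ on $Z_j$.

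A label names a velocity that would make a singular point safe. That velocity need not be available at the point.

In this subsection $\dim P\ge3$, the function $\varphi:P\to\mathbb R$ and the fields $X_j$ are smooth, and $Y$ is a convex combination of the $X_j$ with smooth weights. We assume:

- **(P1)** $X_0\ne0$ and $d\varphi\,Y>0$ everywhere.
- **(P2)** The $X_j$ span $T_pP$ whenever the segment $[X_0(p),Y(p)]$ contains zero.
- **(P3)** The set $A=\{\varphi=0,\ d\varphi\,X_0\le0\}$ is compact.

**Lemma 2 (Drilling).** *For every $e>0$ there are a compact set $\Lambda\subset\{|\varphi|<e^2\}$, a smooth function $\tilde\varphi$ and a smooth one-form $\zeta$ on $P$ such that:*

1. *$|\tilde\varphi|\le|\varphi|$, and $\tilde\varphi=\varphi$ outside $\Lambda$;*
2. *$\zeta=d\tilde\varphi$ near $\{\tilde\varphi=0\}$;*
3. *$\max_j\zeta X_j>0$ on $\{\tilde\varphi\ge0\}$, and $\zeta X_0>0$ on $\{\tilde\varphi\ge0\}\setminus\Lambda$.*

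*Proof.* Let $W=\{|\varphi|<e^2\}$. Choose a smooth $\kappa:P\to[0,1]$ with compact support in $W$ and $\kappa=1$ on $A$. The field
$$
X'=(1-\kappa)X_0+\kappa Y
$$
satisfies $d\varphi\,X'>0$ on $\{\varphi=0\}$. By (P1) and (P2), its zeros form a compact subset of the open set
$$
W'=\{p\in W:\varphi(p)\neq0\text{ and the }X_j(p)\text{ span }T_pP\}.
$$
Take a cutoff $\kappa'\ge0$, compactly supported in $W'$ and equal to one near these zeros, and put
$$
X''=X'+\kappa'\sum_jc_jX_j .
$$
For small constants $c_j$, all zeros of $X''$ lie in the interior of $\{\kappa'=1\}$. Because the $X_j$ span there, Sard's theorem lets us choose all $c_j>0$ so that these zeros are nondegenerate. They are then finite in number.

At a zero of $X''$, the $X_j$ span and have a vanishing combination with strictly positive coefficients. Hence every nonzero covector is positive on some $X_j$. This property persists nearby. Surround the zeros lying in $\{\varphi>0\}$ by disjoint closed coordinate balls $B\subset W\cap\{\varphi>0\}$ on which it holds.

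The zero in $B$ has index $\iota=\pm1$. Choose a compact smooth domain $D\subset\operatorname{int}B$ with $\chi(D)=\iota$: a ball if $\iota=1$, and a thickened figure eight if $\iota=-1$. Since $\dim P\ge3$, the manifold $B\setminus\operatorname{int}D$ is connected. By (T1) and (T2), it carries a continuous nowhere-zero field that equals $X''$ on $\partial B$ and the outward normal of $D$ on $\partial D$.

Choose a smooth $t:P\to[-1,1]$ that equals one outside the balls, is negative exactly on the interiors of the cavities $D$, and vanishes exactly on their boundaries, with $dt\ne0$ there. Set $\tilde\varphi=t\varphi$. Let $\Lambda$ be the union of the balls and the supports of $\kappa$ and $\kappa'$. This gives property 1.

Replacing $X''$ inside the balls by the fields just constructed gives a continuous nowhere-zero field $X$ on $\{\tilde\varphi\ge0\}$. It equals $X_0$ outside $\Lambda$ and satisfies $d\tilde\varphi\,X>0$ on $\{\tilde\varphi=0\}$. A partition of unity yields a smooth $\zeta$ with property 2 and $\zeta X>0$ on $\{\tilde\varphi\ge0\}$.

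Outside the balls, $X$ is a nonnegative combination of the $X_j$. Inside them, every nonzero covector is positive on some $X_j$. Property 3 follows. ∎

The form $\zeta$ need not be the differential of any function. The next lemma shows that it can be approximated by one along the singular set, which is the only place that matters.

**Lemma 3 (Wrinkling).** *For every $\sigma\in\{\pm1\}$ and $\varepsilon>0$ there is a smooth $\theta$, compactly supported in $P\times(-\varepsilon,\varepsilon)$ and with $|\theta|<\varepsilon$, such that $\varphi(p)+\sigma w^2+\theta(p,w)$ admits a labeling on $P\times\mathbb R$.*

*Proof.* Negating $\varphi$, $Y$ and all $X_j$ preserves (P1)–(P3), and negating the resulting function reverses $\sigma$. We may therefore assume $\sigma=-1$. Apply Lemma 2 with $e<\min\{1,\varepsilon/3\}$ and put $H^0=\tilde\varphi-w^2$.

It suffices to find $\theta_1$, compactly supported in $P\times(-2e,2e)$ and with $|\theta_1|<e^2$, such that $H=H^0+\theta_1$ admits a labeling. Indeed, take a cutoff $\beta:\mathbb R\to[0,1]$ supported in $(-3e,3e)$ and equal to one on $[-2e,2e]$, and set $\theta=\beta(w)(\tilde\varphi-\varphi)+\theta_1$. Then $\varphi-w^2+\theta$ differs from $H$ only on $\Lambda\times\{|w|\ge2e\}$, where both are negative.

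*Step 1: the target covector.* For $x=(p,w)$ define
$$
\eta(x)=\frac{w\,(\zeta-d\tilde\varphi)}{2\tilde\varphi},\qquad \xi(x)=d\tilde\varphi+2w\,\eta(x).
$$
By property 2, $\eta$ extends smoothly by zero across $\{\tilde\varphi=0\}$. On $\{H^0=0\}$ we have $\tilde\varphi=w^2\ge0$ and $\xi=\zeta$.

Choose a smooth $a\ge0$ with compact support $\Omega\subset P\times(-2e,2e)$ and with $a=2e$ on $\Lambda\times[-e,e]$. If $H^0=0$ and $p\in\Lambda$, then $|w|<e$, so $a\ne2w$. By property 3 and compactness, there is $c>0$ such that on $\Omega$
$$
\begin{aligned}
|H^0|\le c&\implies\max_j\xi X_j\ge c,\\
|H^0|+|a-2w|\le c&\implies\xi X_0\ge c.
\end{aligned}\tag{4}
$$

*Step 2: disjoint slabs.* Embed $P$ in some $\mathbb R^d$, and use the induced metric to regard $\eta(x)$ as a vector in $\mathbb R^d$. Let $\rho>0$ be small and set $s=\rho^{3/2}$. Constants in $O(\cdot)$ depend only on the objects chosen before $\rho$.

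Take a smooth partition of unity $\{\beta_\nu\}$ of $\mathbb R^{d+1}$, supported in the closed cubes of side $2\rho$ centered on $\rho\mathbb Z^{d+1}$, with $|d\beta_\nu|=O(1/\rho)$. Each cube meets $O(1)$ others. Let $\Omega_\nu$ be the intersection of the $\nu$th cube with $\Omega$, and discard the empty ones. Pick $x_\nu\in\Omega_\nu$ and define
$$
t_\nu(p,w)=w+\langle\eta(x_\nu),p\rangle+c_\nu .
$$
Then $\partial_wt_\nu=1$, and $d_pt_\nu=\eta+O(\rho)$ on $\Omega_\nu$. On $\Omega_\nu\cap\Omega_{\nu'}$, the difference $t_\nu-t_{\nu'}$ varies by $O(\rho^2)$.

Choose the constants $c_\nu$ one at a time so that $t_\nu-t_{\nu'}\notin s\mathbb Z$ on all such overlaps with $\nu\neq\nu'$. This is possible for small $\rho$: the earlier neighbors exclude a subset of $\mathbb R/s\mathbb Z$ of length $O(\rho^2)=o(s)$.

The compact sets $\Omega_\nu\cap t_\nu^{-1}(s\mathbb Z)$ are now pairwise disjoint. For a sufficiently small $s'\in(0,s/4)$, so are the sets
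$$
T_\nu=\{x\in\Omega_\nu:\operatorname{dist}(t_\nu(x),s\mathbb Z)\le s'\}.
$$

*Step 3: the perturbation.* Let $\Gamma$ be a smooth $s$-periodic sawtooth with $|\Gamma|\le s$ and with $\Gamma'=1$ at distance at least $s'$ from $s\mathbb Z$. Define
$$
\theta_1=a\sum_\nu\beta_\nu\Gamma(t_\nu),\qquad b_\nu=a\beta_\nu\Gamma'(t_\nu),\qquad b=\sum_\nu b_\nu.
$$
Then $\theta_1=O(s)$. Since $s/\rho=\sqrt\rho$, the function $H=H^0+\theta_1$ satisfies
$$
\partial_wH=-2w+b+O(\sqrt\rho),\qquad d_pH=d\tilde\varphi+\sum_\nu b_\nu\,d_pt_\nu+O(\sqrt\rho).
$$
Because the $T_\nu$ are disjoint, at each point $b_\nu=a\beta_\nu$ for all but at most one index. Hence $\sum_\nu|b_\nu|\le|b|+2a$.

On $Z(H)\cap\Omega$, the equation $\partial_wH=0$ bounds $b$. It therefore bounds $\sum_\nu|b_\nu|$, however steep the sawtooth is. We conclude that on $Z(H)\cap\Omega$,
$$
H^0=O(s),\qquad b=2w+O(\sqrt\rho),\qquad d_pH=\xi+O(\sqrt\rho).\tag{5}
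$$

*Step 4: the labels.* The closed set $Z^*=\{x\in Z(H):b=a\}$ contains every point of $Z(H)$ outside the sets $T_\nu$. Give label $0$ to $Z^*$ and to each set $Z(H)\cap T_\nu$ that meets $Z^*$.

On $Z^*\cap\Omega$, (5) gives $a-2w=O(\sqrt\rho)$, so $\xi X_0\ge c$ by (4) when $\rho$ is small. Each $\xi X_j$ varies by $O(\rho)$ on each $T_\nu$. By (5), $d_pH\,X_0>0$ at all points of $\Omega$ labeled so far. A point of $Z(H)$ outside $\Omega$ has $w=0$, $\tilde\varphi=0$ and $p\notin\Lambda$. There $d_pH\,X_0=\zeta X_0>0$ as well.

The remaining sets $Z(H)\cap T_\nu$ are compact, pairwise disjoint, and disjoint from the closed set already labeled. In each nonempty one, pick a point and, by (4), an index $j$ with $\xi X_j\ge c$ there. The same estimates give $d_pH\,X_j>0$ on the whole set, which receives label $j$. There are finitely many such sets, so this is a labeling. Finally, $|\theta_1|<e^2$ for small $\rho$. ∎

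### B. Weak and Mixed-Input Relative Degree Two

We now insert this construction at the critical points of a Morse function on $N$. Each labeled piece is then moved to a steering state at which its velocity is available.

**Theorem 1.** *Consider system (1), with $N$ connected and not diffeomorphic to $\mathbb R$, and a compact constraint set $\mathcal C=\{\psi\ge0\}$. Suppose that (F), (A1) and (A2) hold. Then for every $\delta>0$ and every compact $K\subset N$ there is a strict CBF satisfying (3).*

*Proof. Step 1: finitely many velocities.* By (F) and a partition of unity, some convex combination $Y$ of finitely many attached fields, with smooth weights near $\Sigma$, satisfies $d\psi\,Y>0$ on $\Sigma$. The set of $q\in\Sigma$ with $0\in[X_0(q),Y(q)]$ is compact. By (A2), finitely many further attached fields span $TQ$ along it.

List all these fields as $X_0,\dots,X_J$, attached to $v_0,\dots,v_J$. Properties (P1) and (P2), with $\varphi=\psi$, hold on a neighborhood of $\Sigma$. Decreasing $\delta$, we may assume that they hold on $U=\{0<\psi<\delta\}$.

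If $m=1$, then $N=\mathbb R/\mathbb Z$ and averaging suffices. Let $E=\{\delta/4\le\psi\le3\delta/4\}$. A partition of unity in $q$ gives a smooth $\lambda(q,v)\ge0$ with $\int_N\lambda\,dv=1$ such that, for $q\in E$, the covector $d\psi$ is positive on some vector of $\mathcal V(q,v)$ wherever $\lambda>0$. Put
$$
h=\psi-\frac\delta2+\varepsilon\int_0^v(1-\lambda(q,v'))\,dv'.
$$
For small $\varepsilon>0$, the set $Z(h)$ lies in the compact set $\{q\in E,\ \lambda=1\}$, on which $d_qh=d\psi+O(\varepsilon)$. Lemma 1 applies and (3) holds. Assume from now on that $m\ge2$.

*Step 2: a Morse function.* Choose a compact connected $m$-dimensional submanifold $N_0\subset N$, possibly with boundary, whose interior contains $K$ and all $v_j$. Choose a smooth $\ell:N\to\mathbb R$ such that:

- $0\le\ell<\delta/8$ on $N_0$, and $\ell<0$ elsewhere;
- the set $\{\ell\ge-\max\psi\}$ is compact, and the critical points in it are nondegenerate and interior to $N_0$.

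To obtain $\ell$, take a small nonnegative Morse function on $N_0$ that vanishes regularly on the boundary. If there is a boundary, let it decrease along an outer collar to a constant below $-\max\psi$.

The function $h^0=\psi-\delta/2+\ell$ has a compact safe set. Its singular set is the union of the sets $\{\psi=\delta/2-\ell(c)\}\times\{c\}$ over the finitely many critical points $c\in N_0$. Choose disjoint Morse charts $B_c\cong(-2R,2R)^m$ in $\operatorname{int}N_0$, with coordinates $(w,y)=(w,y_2,\dots,y_m)$ in which
$$
\ell=\ell(c)+\sigma w^2+\sum_{i=2}^m\sigma_iy_i^2,\qquad \sigma,\sigma_i\in\{\pm1\}.
$$

*Step 3: a labeled barrier.* We perturb $h^0$ by less than $\delta/8$, with compact support in $U\times(-R,R)^m$ in each chart, to obtain a function $h^1$ with a labeling by $X_0,\dots,X_J$.

If $k=1$, the set $Z(h^0)$ is finite. It can be labeled point by point because $d\psi\,Y>0$, so take $h^1=h^0$.

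If $k\ge3$, apply Lemma 3 with $P=U$ and $\varphi=\psi-\delta/2+\ell(c)$, whose zero set is compact. In the chart put
$$
h^1=h^0+\theta(q,w)\beta(y),
$$
where the cutoff $\beta$ is supported in $(-R,R)^{m-1}$ and equals one near $0$. For small $\theta$, the derivatives $\partial_{y_i}h^1=2\sigma_iy_i+\theta\,\partial_{y_i}\beta$ vanish together only at $y=0$. The singular set in this chart is therefore $Z(\varphi+\sigma w^2+\theta)\times\{0\}$, and it inherits the labeling.

If $k=2$, treat $z=y_2$ as a third base variable. Take
$$
P=U\times(-R,R),\qquad \varphi=\psi-\delta/2+\ell(c)+\sigma_2z^2,
$$
with the fields $X_j+(\sigma_2Mz+i)\partial_z$ for $0\le j\le J$ and $i\in\{0,1\}$. Let $X_0+\sigma_2Mz\partial_z$ and $Y+\sigma_2Mz\partial_z$ play the roles of $X_0$ and $Y$. Properties (P1) and (P2) are inherited for $M>0$.

The derivative of $\varphi$ along the new $X_0$ is $d\psi\,X_0+2Mz^2$. For large $M$, the set $A$ thus lies in $\{|z|\le R/2,\ \delta/4\le\psi\le3\delta/4\}$, which gives (P3). Apply Lemma 3 and cut off in $y_3,\dots,y_m$ as before. On $Z(h^1)$ we have $\partial_zh^1=0$, so label $(j,i)$ implies $d_qh^1X_j>0$. Merging the labels with the same $j$ gives the required labeling.

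In each chart, let $\pi$ be the projection of $Q\times B_c$ that forgets $y_m$. Unless $k=m=2$, we have $y_m=0$ on $Z(h^1)$, so $\pi$ is injective there.

If $k=m=2$, two distinct singular points with the same image under $\pi$ must satisfy $3+3+3=9$ independent equations on their 1-jets. Pairs of points form an $8$-manifold. By (T4), an arbitrarily small Whitney perturbation of $h^1$ has no such pairs. Its singular set stays in disjoint neighborhoods of the compact sets $Z_j$, so the labeling persists, as does compactness of the safe set.

In all cases we now have a labeled $h^1$ with compact safe set and $|h^1-h^0|<\delta/4$. Its singular set lies over the cubes $(-R,R)^m$, and $\pi$ is injective on it in each chart.

*Step 4: transport.* By compactness of $Z_j$, the point $v_j$ has an open neighborhood $G_j\subset\operatorname{int}N_0$ with the following property:
$$
(q,v)\in Z_j,\ v'\in G_j\implies d_qh^1(q,v)\text{ is positive on some vector of }\mathcal V(q,v').\tag{6}
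$$
Choose distinct numbers $\tau_0,\dots,\tau_J\in(-R,R)$, and let $e_{c,j}=(0,\dots,0,\tau_j)\in B_c$. By (T3), some diffeomorphism $\Psi$ of $N$, compactly supported in $\operatorname{int}N_0$, sends every $e_{c,j}$ into $G_j$.

In the chart $B_c$, the sets $\pi(Z_j)$ are compact and disjoint. Choose a smooth function $\tau$ of the variables retained by $\pi$, with values in $(-R,R)$, that equals $\tau_j$ on $\pi(Z_j)$. Consider the vector fields
$$
(\tau-y_m)\partial_{y_m}\qquad\text{and}\qquad -w\,\partial_w-\sum_{i=2}^{m-1}y_i\,\partial_{y_i}.
$$
Multiply both by a cutoff that is compactly supported in $B_c$ and equals one on $[-R,R]^m$. Flow for a long time along the first field and then along the second. This fixes $q$ and carries the part of $Z_j$ in this chart arbitrarily close to $Q\times\{e_{c,j}\}$.

Do this in every chart and compose with $\Psi$. The result is a diffeomorphism $\Phi(q,v)=(q,\Phi_q(v))$ that preserves $Q\times N_0$ and satisfies $\Phi(Z_j)\subset Q\times G_j$. Define
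$$
h=h^1\circ\Phi^{-1}.
$$
Its safe set is compact, and $Z(h)=\Phi(Z(h^1))$. For $x\in Z(h^1)$ the chain rule gives
$$
d_qh(\Phi(x))=d_qh^1(x),
$$
because the term coming from the dependence of $\Phi_q$ on $q$ is multiplied by $d_vh^1(x)=0$. By (6) and Lemma 1, $h$ is a strict CBF.

Finally, $h^1$ satisfies (3) with $N_0$ in place of $K$. So does $h$, since $\Phi$ preserves $q$ and $Q\times N_0$. ∎

### C. Sharpness of the Hypotheses

**Remark 1.** Let $N$ be compact and $g_1=0$. Then (F) says that
$$
\min_{q\in\Sigma}\ \max_{v\in N}\ L_f\psi(q,v)\tag{7}
$$
is positive. Suppose instead that (7) is negative. Near some $q_*\in\Sigma$, the speed of $q$ is bounded and $\dot\psi$ is bounded above by a negative constant, for every $v$. All trajectories starting close enough to $q_*$ then leave $\mathcal C$, including some that start with $\psi>0$. So (3) is impossible for $K=N$ and small $\delta$. Under (A1) and (A2), the sign of (7) therefore decides the problem whenever (7) is nonzero.

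**Example 2 (Assumption (A1) cannot be dropped).** Let $Q=\mathbb R^2$, $N=S^2$, $\psi=1-|q|^2$, $g_1=0$ and
$$
f_1=\lambda_1(q)F_1(v)+\lambda_2(q)F_2(v).
$$
The smooth maps $F_i:S^2\to\mathbb R^2$ have disjoint supports, and each image contains a neighborhood of zero. The smooth functions $\lambda_1,\lambda_2\ge0$ vanish exactly on two opposite closed rays from the origin, one ray each. Then (F) and (A2) hold.

Suppose a strict CBF satisfies (3) with $K=S^2$ and $\delta=1/2$. Then $\partial\mathcal S$ is homologous to $S^1\times S^2$ in $(\mathbb R^2\setminus\{0\})\times S^2$. By Lemma 1, the section $d_vh$ over $\partial\mathcal S$ vanishes only where $f_1\ne0$.

Perturb this section to be transverse to zero, keeping that property. Its zero set is an oriented closed 1-manifold dual to the pulled-back Euler class of $S^2$, so its total winding number about $q=0$ is $\pm2$. But each component lies in a single set $\{\lambda_i\ne0\}\times\{F_i\ne0\}$. It thus avoids a ray and has winding number zero, a contradiction.

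**Example 3 (The line must be excluded).** Let $\dot q=(\cos v,\sin v)$ and $\dot v=u$ with $v\in\mathbb R$. Let $\mathcal C$ be a disc with two holes, with zero a regular value of $\psi$. Then (F), (A1) and (A2) hold.

Suppose a strict CBF satisfies (3) with $K=\{0\}$ and small $\delta$. One component of $\mathcal S$ contains a loop around each hole. Fill in the bounded components of its complement to obtain a compact connected domain $D\subset\mathbb R^3$ with connected complement.

The closed-loop field has no zero and points inward on $\partial D$, so $\chi(D)=0$. Alexander duality gives $b_2(D)=0$, hence $b_1(D)=1$. However, $D$ misses a vertical line through each hole, so the two loops are independent in $H_1(D;\mathbb R)$. This is a contradiction. The example relies on the compactness of $\mathcal S$ required by Definition 1.

## IV. Higher Relative Degree

By Lemma 1, the conclusion of Theorem 1 is itself a pointwise feasibility statement, so it can be iterated. Consider
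$$
\begin{aligned}
\dot x_i&=f_i(x_1,\dots,x_{i+1})+g_i(x_1,\dots,x_{i+1})u_i,\qquad 1\le i<r,\\
\dot x_r&=f_r(x_1,\dots,x_r)+g_r(x_1,\dots,x_r)u_r,
\end{aligned}\tag{8}
$$
where $r\ge2$, each $x_i$ lies in a manifold $N_i$ of positive dimension, and $g_r$ is onto. Inputs may enter at any level, so high and mixed-input relative degrees occur together.

**Theorem 2.** *Suppose that $\psi$ and the first equation of (8) satisfy the hypotheses of Theorem 1 with $Q=N_1$ and $N=N_2$. Suppose that for each $2\le i<r$ one of the following holds at all $(x_1,\dots,x_i)$:*

- *(a) $N_{i+1}$ is a Euclidean space, and $x_{i+1}\mapsto f_i$ is affine and onto $T_{x_i}N_i$.*
- *(b) $N_{i+1}$ is connected and not diffeomorphic to $\mathbb R$, the vectors $f_i+g_iu_i$ have convex hull $T_{x_i}N_i$ as $(x_{i+1},u_i)$ varies, and $f_1+g_1u_1$ never vanishes.*

*Then for every $\delta>0$ and every compact $K\subset N_2\times\dots\times N_r$, system (8) has a strict CBF with $h<\psi$ everywhere and $h>\psi-\delta$ on $N_1\times K$.*

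*Proof.* Enlarge $K$ to a product of compact sets. We construct functions $h_i$ on $N_1\times\dots\times N_i$ with compact safe sets and the following property: wherever $h_i=0$ and $d_{x_i}h_i=0$, some $u_1,\dots,u_{i-1}$ give $\dot h_i>0$. Theorem 1 and Lemma 1 provide $h_2$, with margin $\delta/r$.

Given $h_i$, regard the first $i$ equations of (8) as the first line of (1), with $q=(x_1,\dots,x_i)$, $v=x_{i+1}$ and constraint function $h_i$. Condition (F) holds where $d_{x_i}h_i=0$, by induction. It holds elsewhere because, in both cases, the $i$th equation can make $\dot h_i$ arbitrarily large.

In case (b), the first component of every vector in $\operatorname{conv}\mathcal V(q)$ lies in the affine space $f_1+\operatorname{im}g_1$. This space depends only on $q$ and misses zero. Thus (A1) holds, (A2) is vacuous, and Theorem 1 gives $h_{i+1}$.

In case (a), we use backstepping [5]. With $u_i=0$, the derivative $\dot h_i$ is affine in $(x_{i+1},u_1,\dots,u_{i-1})$. A partition of unity gives a smooth compactly supported $\kappa(q)$ such that, at each zero of $h_i$, the choice $x_{i+1}=\kappa(q)$ permits $\dot h_i>0$. Set
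$$
h_{i+1}=h_i-\varepsilon|x_{i+1}-\kappa(q)|^2.
$$
Its safe set is compact. On its singular set, $x_{i+1}=\kappa(q)$, $h_i=0$ and $d_qh_{i+1}=dh_i$, so it has the required property.

In both cases $h_{i+1}\le h_i$, and the loss on $N_1\times K$ can be made less than $\delta/r$. Since $g_r$ is onto, $h=h_r$ is the desired strict CBF. ∎

## V. Aircraft Example

Consider $n$ aircraft with positions $p_i\in\mathbb R^3$, headings $v_i\in S^2$ and fixed airspeeds $V_i$, flying in a smooth wind field $W$ with $|W|<\min_iV_i$:
$$
\dot p_i=V_iv_i+W(p_i),\qquad \dot v_i=u_i\times v_i,\qquad u_i\in\mathbb R^3.\tag{9}
$$
Let $\mathcal O\subset\mathbb R^{3n}$ be any open set of permitted configurations. It may encode a geofence, obstacles and pairwise separation at once.

**Corollary 1.** *For every compact $\mathcal A\subset\mathcal O$, system (9) has a strict CBF with*
$$
\mathcal A\times(S^2)^n\subset\mathcal S\subset\mathcal O\times(S^2)^n .
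$$
*In particular, one smooth time-invariant feedback keeps the fleet in $\mathcal O$ from every configuration in $\mathcal A$ and every choice of initial headings.*

*Proof.* Take a bump function that is compactly supported in $\mathcal O$ and equals one on $\mathcal A$. Subtract a regular value in $(0,1)$ to obtain $\psi$. Each $\mathcal V(q)$ is a product of spheres that enclose the origin. Hence every nonzero covector is positive on some element of it, which gives (F) and (A2). No velocity vanishes, which gives (A1). Apply Theorem 1 with $K=(S^2)^n$ and $\delta\le\min_{\mathcal A}\psi$. ∎

The feedback is bounded on $\mathcal S$, so each $\mathcal A$ requires only a finite turn rate. By Theorem 2(a), the conclusion also holds when the turn rates pass through any number of integrators or first-order lags, for initial actuator states in any prescribed compact set.

The corollary resolves Example 1 and is consistent with the obstruction found there. Every safe set of a strict CBF must have Euler characteristic zero. The construction meets this requirement by adding topology in the layer $\{0<\psi<\delta\}$, while keeping all of $\{\psi\ge\delta\}\times S^2$.

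## VI. Discussion and Conclusions

For cascades with a fully actuated steering state on a connected manifold other than the line, and under (A1) and (A2), pointwise feasibility on the boundary of a compact constraint set yields smooth strict CBFs with arbitrarily small margin. The condition (2) on singular points is thus a limitation of one formula. The Euler characteristic obstruction restricts the topology of the safe set, but not how much of the constraint set it can contain.

These are existence results. The barriers oscillate at small scales, and we give no bound on the resulting inputs or Lipschitz constants in terms of $\delta$. We do not know whether (A2) can be removed. Steering states that are underactuated, or that evolve in a nontrivial bundle over $Q$, are also not covered by Theorem 1.
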